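\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\hT}{\hat\Theta}
\newcommand{\hl}{\hat\lambda}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ran}{ran}

\title{Wide Neural Networks Evolve as Linear Models\\ Exactly up to a Critical Window of Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
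A wide neural network trained by gradient descent follows its linearization when the learning rate $\eta$ is a fixed distance below the stability threshold of the tangent kernel. We determine how close to the threshold this description survives. Let $n$ be the width and let $\epsilon=2-\eta\lmax(\hT_0)\ge0$ be the stability margin at initialization. Over the whole of training, the gap between the network and its linearization is at most of order $1/(1+n\epsilon^2)$, and the kernel moves by at most order $1/(\sqrt n+n\epsilon)$. Both bounds have matching lower bounds for all small $\epsilon$. Linearization therefore holds precisely when $\sqrt n\,\epsilon\to\infty$. In the window $\epsilon=O(n^{-1/2})$, on both sides of the threshold, training still converges, the kernel is still asymptotically constant, and the final predictor is still kernel regression. The trajectory, however, obeys a nonlinear amplitude equation, which we solve when the top eigenvalue is simple. The results hold for smooth fully-connected networks of any depth on any finite dataset. Under a nondegeneracy condition they hold for every smooth tensor-program architecture.
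\end{abstract}

\section{Introduction}

Large width is one of the few limits in which the training of a deep network can be solved. The basic quantitative statement is Theorem 2.1 of Lee et al.\ \cite{lee}. It concerns a fully-connected network of width $n$ whose limiting neural tangent kernel (NTK) $\Theta$ is positive definite. For the squared loss and a fixed learning rate $\eta<2/(\lmin(\Theta)+\lmax(\Theta))$, it asserts that
\begin{equation}\label{eq:old}
\sup_t\|f_t(x)-f^\lin_t(x)\|,\qquad \sup_t\frac{\|\theta_t-\theta_0\|}{\sqrt n},\qquad \sup_t\|\hT_t-\hT_0\|_F\qquad\text{are all }O_P(n^{-1/2}).
\end{equation}
It is well understood that the same argument covers every fixed $\eta<2/\lmax(\Theta)$. Its constants blow up at that threshold, so it does not say where linearization ends at a given width, or what takes its place.

This paper answers both questions. The conclusions in \eqref{eq:old} turn out to fail at different learning rates. In particular, there is a regime in which the bounds on the weights and on the kernel hold exactly as stated, while the predictions differ from those of the linearized model by order one.

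Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Sharp error law}: We bound the prediction gap and the kernel drift, uniformly in time and in the learning rate, and prove matching lower bounds near the threshold (Theorem~\ref{thm:main}). There are no logarithmic factors.
\item \textbf{Necessary and sufficient conditions for linearization}: Put $\epsilon_n=2-\eta_n\lmax(\Theta)$. The three quantities in \eqref{eq:old} all vanish if and only if $\epsilon_n\gg n^{-1/2}$. They all have the rate stated there if and only if $\epsilon_n\gtrsim n^{-1/4}$ (Corollary~\ref{cor:iff}).
\item \textbf{Convergence at the threshold}: At $\eta=2/\lmax(\Theta)$, and throughout a window of size $n^{-1/2}$ around it, gradient descent converges to the kernel regression predictor up to $O_P(n^{-1/2})$. The top eigenvalue may be repeated, as it always is for a fully-connected network with several outputs.
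\item \textbf{Dynamics in the window}: We derive the nonlinear equation that replaces the linear model (Theorem~\ref{thm:window}).
\item \textbf{Architectures and data}: The main theorem is proved for general tensor programs. For fully-connected networks the hypothesis $\lmin(\Theta)>0$ is removed. The sharp results need two more derivatives of the activation than \cite{lee} does. Theorem~\ref{thm:rough} extends linearization to all $\epsilon\gg n^{-1/2}$ without them.
\end{itemize}

\subsection{Related work}

Jacot et al.\ \cite{jacot} introduced the NTK, and Chizat et al.\ \cite{chizat} traced linearization to the scaling of the model. Liu et al.\ \cite{liu} showed that the Hessian of a wide network is small on bounded balls. Such a bound controls the network as a function of its parameters. Our lower bound shows that near the threshold it does not control the trajectory. Plenk et al.\ \cite{plenk} extend linearization to classification losses, and Carvalho et al.\ \cite{carvalho} give general conditions for $\lmin(\Theta)>0$.

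Dyer and Gur-Ari \cite{dyer} predicted finite-width corrections of order $1/n$. Huang and Yau \cite{huang} proved this order, up to logarithms, for gradient flow on smooth fully-connected networks. At a fixed margin our bounds reduce to $1/n$. That exponent, and the cancellation of odd-order terms behind it, are due to these works. Our subject is the dependence on the margin.

Yang and Littwin \cite{littwin} proved kernel dynamics for general architectures over a fixed number of steps. Convergence rates for tensor programs are developed in \cite{agazzi,quant}. We use Yang's Master Theorem \cite{tp3,golikov}, at initialization only, and the fact that derivatives of programs are programs \cite{tp2}.

Lewkowycz et al.\ \cite{lewkowycz} identified $2/\lmax$ as the boundary between the lazy and catapult phases, through a shallow linear model and experiments. Theirs is the closest work on the transition. Quadratic and homogeneous models above the threshold are analyzed in \cite{zhu,meltzer}. To our knowledge, neither the finite-width size of the transition nor the error law leading up to it has been established for deep nonlinear networks.

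Damian et al.\ \cite{damian} showed that an oscillating top mode pushes the parameters down the gradient of the sharpness. For a simple eigenvalue, our amplitude equation is their two-dimensional model without the progressive sharpening term. Several oscillating modes are treated heuristically in \cite{cohen}. MacDonald et al.\ \cite{mac1,mac2} derive normal forms by separating motion along and across the manifold of minima, and we borrow this separation. Those results assume conditions on the trajectory, or a start near a flattest minimum. Here the start is random, the residual has order one, and the required estimates are proved from the width.

\section{Theoretical results}

\subsection{Notation and setup}\label{sec:setup}

The parameter $\theta$ consists of a fixed number of $n\times n$ matrices $W$ and of vectors in $\R^n$. It carries the Euclidean norm of all its entries. A \emph{program} is a finite list of instructions, independent of $n$. Starting from the vector parameters, each instruction produces a new vector or scalar by one of the rules
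\begin{equation}\label{eq:rules}
n^{-1/2}Wz\ \text{ or }\ n^{-1/2}W^Tz,\qquad
\big(\psi(z^1_i,\dots,z^p_i;c^1,\dots,c^q)\big)_{i\le n},\qquad
\frac1n\sum_{i}z_i .
\end{equation}
Here the $z$'s are earlier vectors and the $c$'s are earlier scalars. A function $g$ is pseudo-Lipschitz if $|g(u)-g(v)|\le C\|u-v\|(1+\|u\|+\|v\|)^C$ for some $C$. A program and its variables have \emph{order} $j$ if every $\psi$ is $C^j$ with pseudo-Lipschitz derivatives up to order $j$.

Fix a finite training set $(\X,\Y)$ and finitely many test inputs. An index $\mu$ denotes a training or test input together with an output coordinate. A \emph{network of order $j$} has outputs
\begin{equation}\label{eq:net}
f_\mu(\theta)=n^{-1/2}\sum_i\langle a_i,z_{\mu i}\rangle ,
\end{equation}
where the readout vectors $a_i$ are parameters, and the $z_{\mu i}$ come from a program of order $j$ that does not use the readout. All entries of $\theta_0$ are independent standard Gaussians, except that vector parameters other than the readout may start at zero. This is the NTK parameterization. The class includes convolutional, residual and recurrent layers, normalization with a positive regularizer, and attention with logits scaled by $1/n$ \cite{tp2}.

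All parameters are trained by gradient descent with step $\eta>0$ on $\frac12\|r(\theta)\|^2$, where $r(\theta)=f(\X,\theta)-\Y$. With $J=Dr$, this reads $\theta_{t+1}=\theta_t-\eta J_t^Tr_t$. Put $\hT_{\mu\nu}=\langle\nabla f_\mu,\nabla f_\nu\rangle$, and let $\hat\K_{\mu\nu}=n^{-1}\sum_i\langle z_{\mu i},z_{\nu i}\rangle$ be the contribution of the readout. Without indices, these symbols denote the training blocks, so $\hT=JJ^T$. At initialization they converge in probability to deterministic matrices $\Theta$ and $\K$; see Supplementary Material (SM) \S\ref{sec:prob}. Let $d$ be the multiplicity of $\lmax(\Theta)$.

\medskip\noindent\textbf{Assumptions [1--3]:}
\begin{enumerate}
\item The space $\V=\ran\Theta$ is nonzero and contains $f(\X,\theta)$ for all $n$ and $\theta$. This is automatic if $\lmin(\Theta)>0$.
\item The forms $\K$ and $\Theta-\K$ are positive definite on the top eigenspace of $\Theta$. That is, both the readout and the hidden layers contribute to the top modes.
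\item The $d$ largest eigenvalues of $\hT_0$ differ by $O_P(n^{-1/2})$. This is vacuous if $d=1$.
\end{enumerate}
Here $X_n=O_P(b_n)$ means $\lim_{C\to\infty}\limsup_n\mathbb P(|X_n|>Cb_n)=0$.

Under Assumption 1, projecting $\Y$ onto $\V$ changes the loss by a constant. We do so, and express the training outputs in an orthonormal basis of $\V$. They still have the form \eqref{eq:net}, and $\Theta$ becomes invertible.

The linearized model is $f(\theta_0)+Df(\theta_0)(\theta-\theta_0)$, trained with the same $\eta$. With $U=I-\eta\hT_0$, its residuals and outputs are
\begin{equation}\label{eq:lin}
r^\lin_t=U^tr_0,\qquad f^\lin_{t,\mu}=f_\mu(\theta_0)+\hT_0(\mu,\X)\hT_0^{-1}(r_t^\lin-r_0).
\end{equation}
We study
\[
\Delta_f=\sup_t\|f(\theta_t)-f_t^\lin\|,\qquad \Delta_\theta=\sup_t\|\theta_t-\theta_0\|,\qquad \Delta_\Theta=\sup_t\|\hT_t-\hT_0\|_F,
\]
where $\Delta_f$ includes both training and test outputs. The \emph{margin} is
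\[
\epsilon=2-\eta\hl,\qquad \hl=\lmax(\hT_0).
\]

\subsection{The stability margin determines the linearization error}

\begin{theorem}\label{thm:main}
Consider a network of order $3$ satisfying Assumptions [1--3]. For all $\delta_0,M>0$ there is $C$ such that, for all large $n$, the following holds with probability at least $1-\delta_0$, simultaneously for all $\eta>0$ with $\epsilon\ge-M/\sqrt n$.
\begin{enumerate}[label=(\alph*)]
\item Gradient descent converges to a global minimizer, and
\[
\Delta_\theta\le C,\qquad \Delta_\Theta\le\frac{C}{\sqrt n+n|\epsilon|}.
\]
Moreover, for all $t$ and $\mu$,
\begin{equation}\label{eq:slave}
\big|f_\mu(\theta_t)-f_\mu(\theta_0)-\hT_0(\mu,\X)\hT_0^{-1}(r_t-r_0)\big|\le\frac{C}{\sqrt n+n|\epsilon|}.
\end{equation}
\item If $\epsilon\ge0$, then $\displaystyle\Delta_f\le\frac{C}{1+n\epsilon^2}$.
\item If $\epsilon\le1/C$, then $\displaystyle\Delta_f\ge\frac{C^{-1}}{1+n\epsilon^2}$ and $\displaystyle\Delta_\Theta\ge\frac{C^{-1}}{\sqrt n+n|\epsilon|}$.
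\end{enumerate}
In the range $\epsilon\ge C/\sqrt n$, parts (a) and (b) need only Assumption 1.
\end{theorem}

The bounds are uniform as $\eta\to0$. Bounded Euler iterates converge to the flow on finite time intervals, so the bounds in (a) and (b) also hold for gradient flow, with $\epsilon=2$.

The proof, in SM \S\ref{sec:upper} and \S\ref{sec:lower}, follows the Gauss--Newton point $p_t=\theta_t-J_t^T\hT_t^{-1}r_t$. Near the threshold $\theta_t$ oscillates with amplitude of order one, but $p_t$ moves by only $O(n^{-1/2}\|r_t\|^2)$ per step. The kernel at $p_t$ then moves by $O(\|r_t\|^2/n)$. Over the $1/\epsilon$ steps that the top mode needs to decay, this produces a drift $1/(n\epsilon)$ and a prediction error $1/(n\epsilon^2)$. When $\epsilon=O(n^{-1/2})$ there is no contraction to rely on. We use a Lyapunov function instead, anchored at a nearby point where the readout, and hence the kernel, is slightly smaller.

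\subsection{Fully-connected networks have an exact range of linearizing learning rates}\label{sec:fc}

The networks of \cite{lee} have $L\ge1$ hidden layers of width $n$, constants $\sigma_w>0$ and $\sigma_b\ge0$, and
\[
h^1=\sigma_wn_0^{-1/2}W^1x+\sigma_bb^1,\qquad h^{l+1}=\sigma_wn^{-1/2}W^{l+1}\phi(h^l)+\sigma_bb^{l+1},\qquad f=h^{L+1}\in\R^k .
\]
They fit \eqref{eq:net}. The columns of $W^1$ are vector parameters and the rows of $W^{L+1}$ are readout vectors. Each output bias can be written as $n^{-1/2}\langle a',\one\rangle$ for a further readout vector $a'$, which changes neither its law nor its dynamics. We exclude the trivial cases where $\phi$ is constant or $\Theta=0$. We call the network \emph{regular} if $\phi'$ is bounded, $\phi'''$ is pseudo-Lipschitz, and either $\sigma_b>0$ or $\phi(0)=0$. Examples are tanh, erf, GELU, SiLU, the identity, and softplus with biases.

\begin{proposition}\label{prop:fc}
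A regular fully-connected network satisfies Assumptions [1--3] on every finite training set, and $\|\hT_0-\Theta\|=O_P(n^{-1/2})$. Assumption 1 already holds if $\phi'$ is bounded and Lipschitz.
\end{proposition}

\begin{corollary}\label{cor:iff}
Train a regular fully-connected network with any deterministic learning rates $\eta_n>0$, and put $\epsilon_n=2-\eta_n\lmax(\Theta)$.
\begin{enumerate}[label=(\roman*)]
\item $\Delta_f$, $\Delta_\theta/\sqrt n$ and $\Delta_\Theta$ all tend to zero in probability if and only if $\sqrt n\,\epsilon_n\to+\infty$.
\item They are all $O_P(n^{-1/2})$ if and only if $\liminf n^{1/4}\epsilon_n>0$.
\item $\Delta_\theta=O_P(1)$ if and only if $\liminf\sqrt n\,\epsilon_n>-\infty$. In that case training converges with probability tending to one, $\Delta_\Theta=O_P(n^{-1/2})$, and
\[
f_\mu(\theta_\infty)=f_\mu(\theta_0)-\hT_0(\mu,\X)\hT_0^{-1}r_0+O_P(n^{-1/2}).
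\]
\end{enumerate}
\end{corollary}

The extra smoothness is used for the sharp rates and for the window. It is not needed to reach margins of order $n^{-1/2}$.

\begin{theorem}\label{thm:rough}
Consider a fully-connected network with $\phi'$ bounded and Lipschitz, on any finite training set. For every $\delta_0>0$ there is $C$ such that, for all large $n$, the following holds with probability at least $1-\delta_0$. For every $\eta>0$ with $\epsilon\ge C/\sqrt n$, gradient descent converges to a global minimizer, and
\[
\Delta_\theta\le C,\qquad \Delta_\Theta\le\frac C{\sqrt n},\qquad \Delta_f\le\frac{C}{\sqrt n\,\epsilon}.
\]
\end{theorem}

For fixed $\eta<2/\lmax(\Theta)$ the margin has a positive limit, so Theorem~\ref{thm:rough} contains \eqref{eq:old}. The results of this subsection are proved in SM \S\ref{sec:fcproof}.

\subsection{The critical window yields a nonlinear amplitude equation}

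Let $P$ be the spectral projection of $\hT_0$ for its $d$ largest eigenvalues. Define a linear map from parameter space to symmetric matrices by
\[
\Gamma v=\sqrt n\,D\hT(\theta_0)[v],
\]
and let $\Gamma^*$ be its adjoint for the Frobenius product. For a vector $A(\tau)\in\ran P$ and a symmetric operator $\Xi(\tau)$ on $\ran P$, consider
\begin{equation}\label{eq:ode}
\dot A=\Xi A,\qquad \dot\Xi=-2\hl^{-3}P\,\Gamma\Gamma^*(AA^T)\,P,
\end{equation}
with $A(0)=Pr_0$ and $\Xi(0)=\sqrt n\,P(\eta\hT_0-2I)P$. The linearized model corresponds to freezing $\Xi$.

\begin{theorem}\label{thm:window}
Under the hypotheses of Theorem~\ref{thm:main}, fix $M,T<\infty$. Uniformly over $|\epsilon|\le M/\sqrt n$ and $t\le T\sqrt n$,
\[
r_t=(-1)^tA(t/\sqrt n)+(I-P)r_t^\lin+o_P(1),\qquad \sqrt n\,P(\eta\hT_t-2I)P=\Xi(t/\sqrt n)+o_P(1).
\]
If $d=1$, this holds uniformly over all $t\ge0$. In that case put $\kappa=2\hl^{-3}\|\Gamma^*P\|^2$ and $\Omega=(n\epsilon^2+\kappa\|Pr_0\|^2)^{1/2}$. Then $\kappa$ and $1/\kappa$ are $O_P(1)$, and
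\begin{equation}\label{eq:sech}
A(\tau)=\frac{Pr_0}{\cosh\Omega\tau+(\sqrt n\,\epsilon/\Omega)\sinh\Omega\tau},\qquad
\sqrt n\,\big(2-\eta\lmax(\hT_\infty)\big)=\Omega+o_P(1).
\end{equation}
\end{theorem}

Together with \eqref{eq:slave}, this also determines the test predictions during training.

\section{A solvable example}

Take $f=n^{-1/2}\langle a,w\rangle$ with label $0$. The kernel is $\lambda=\|\theta\|^2/n$, and the exact recursion of \cite{lewkowycz} is
\[
f_{t+1}=(1-\eta\lambda_t+\eta^2f_t^2/n)f_t,\qquad \lambda_{t+1}=\lambda_t+\eta(\eta\lambda_t-4)f_t^2/n .
\]
Since $\lambda_0\to2$, the threshold is $\eta=1$. There the second equation is $\lambda_{t+1}-\lambda_t=-2f_t^2/n$ to leading order, which agrees with $\kappa=8/\lambda_0^2\to2$ in Theorem~\ref{thm:window}.

By the central limit theorem, $(\sqrt n(\lambda_0-2),f_0)$ converges in law to $(2Z_1,Z_2)$ for independent standard Gaussians $Z_1,Z_2$. So at $\eta=1$ the linearized model diverges with probability tending to $1/2$. The network converges with probability tending to one, and $\sqrt n(2-\lambda_\infty)$ converges in law to $(4Z_1^2+2Z_2^2)^{1/2}$.

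\section{Discussion}

An asymptotically constant kernel, a linear trajectory and a kernel regression endpoint are usually treated as one phenomenon. Near the stability threshold they separate. A relative change of $n^{-1/2}$ in the kernel is negligible for the final predictor, but it is as large as the margin, and so it decides how the top mode evolves.

Several restrictions remain. The depth and the dataset are fixed, the loss is quadratic, and ReLU is not covered. We verified Assumptions [1--3] only for fully-connected networks; for other architectures they are hypotheses. Beyond the window we show that linearization fails, but we do not describe the catapult dynamics that follow.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\large Supplementary Material}\end{center}

\section{Convergence and kernel stability through the critical window}\label{sec:upper}

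Write $\omega=n^{-1/2}$, and let $B_\rho$ be the closed ball of radius $\rho$ about $\theta_0$. Put
\[
H_\mu=\nabla^2f_\mu,\qquad G_{\mu\nu}=H_\mu\nabla f_\nu,\qquad\text{so that}\qquad\nabla\hT_{\mu\nu}=G_{\mu\nu}+G_{\nu\mu}.
\]
Randomness enters only through the next lemma, which is proved in \S\ref{sec:prob}.

\begin{lemma}[\textbf{Local geometry}]\label{lem:good}
Consider a network of order $3$ satisfying Assumption 1. For every $\delta_0>0$ there is $K\ge1$ such that, for every $\rho>0$ and all large $n$, with probability at least $1-\delta_0$ the following hold for all $\theta\in B_\rho$ and all training or test indices:
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item $K^{-1}I\preceq\hT(\theta)\preceq KI$, $\ \|\nabla f_\mu(\theta)\|\le K$ and $\|r_0\|\le K$.
\item $\|H_\mu(\theta)\|_\op\le\omega^{3/4}$ and $\|G_{\mu\nu}(\theta)\|\le K\omega$.
\item $|\langle\nabla f_\zeta(\theta),G_{\mu\nu}(\theta)\rangle|\le K(1+\|\theta-\theta_0\|)\chi$, where $\chi=\omega^2$.
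\item $\|G_{\mu\nu}(\theta)-G_{\mu\nu}(\theta_0)\|\le\omega^{3/2}$.
\end{enumerate}
Under Assumptions 2 and 3 we may also require:
\begin{enumerate}[label=(H\arabic*),leftmargin=3em,start=5]
\item The top $d$ eigenvalues of $\hT_0$ are at least $\hl-K\omega$, and the others are at most $\hl-1/K$. Also $\|Pr_0\|\ge1/K$. There is $v_*$ with $\|v_*\|\le K$ and $\alpha^T(\Gamma v_*)\alpha\ge\|\alpha\|^2/K$ for all $\alpha\in\ran P$.
\end{enumerate}
\end{lemma}

Note that $K$ does not depend on $\rho$. The rest of \S\ref{sec:upper} and \S\ref{sec:lower} is deterministic. In \S\ref{sec:step} and \S\ref{sec:sub} we use only (H1)--(H3), and we allow any $\chi\in[\omega^2,\omega]$. Implied constants there depend only on $K$, $\rho$ and the number of indices. From \S\ref{sec:lyap} on we use (H1)--(H5) with $\chi=\omega^2$, and constants may also depend on $M$. They never depend on $n$, $t$ or $\eta$.

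\subsection{One step of gradient descent}\label{sec:step}

\begin{lemma}\label{lem:seg}
Suppose $\theta$ and $\theta'=\theta+J(\theta)^Tc$ lie in $B_\rho$. Then $\|c\|=O(1)$, and $w_\mu=\nabla f_\mu(\theta')-\nabla f_\mu(\theta)$ satisfies
\begin{equation}\label{eq:seg1}
\|w_\mu\|=O(\omega\|c\|),\qquad \langle\nabla f_\nu(\theta),w_\mu\rangle=O(\chi\|c\|).
\end{equation}
Moreover,
\begin{equation}\label{eq:seg2}
f_\mu(\theta')=f_\mu(\theta)+\sum_\nu\hT_{\mu\nu}(\theta)c_\nu+O(\chi\|c\|^2),\qquad
\hT_{\mu\nu}(\theta')=\hT_{\mu\nu}(\theta)+O(\chi\|c\|).
\end{equation}
Under (H4), also $w_\mu=\sum_\nu c_\nu G_{\mu\nu}(\theta_0)+O(\omega^{3/2}\|c\|)$.
\end{lemma}

\begin{proof}
Put $v=\theta'-\theta$. By (H1), $\|c\|\le K^{1/2}\|v\|\le2K^{1/2}\rho$. At a point $\tilde\theta$ of the segment, write $v=J(\tilde\theta)^Tc+\tilde v$. The Hessian bound gives $\|\tilde v\|=O(\omega^{3/4}\|c\|)$, and hence
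\[
H_\mu(\tilde\theta)v=\sum_\nu c_\nu G_{\mu\nu}(\tilde\theta)+O(\omega^{3/2}\|c\|)=O(\omega\|c\|).
\]
Integration proves the first bound in \eqref{eq:seg1} and the last claim. It also gives $\nabla f_\nu(\tilde\theta)=\nabla f_\nu(\theta)+O(\omega)$, so in fact $\|\tilde v\|=O(\omega\|c\|)$. By the symmetry of $H_\mu$, (H2) and (H3),
\[
\langle\nabla f_\nu(\theta),H_\mu(\tilde\theta)v\rangle=\langle G_{\mu\nu}(\tilde\theta),J(\tilde\theta)^Tc+\tilde v\rangle+O(\omega^2\|c\|)=O(\chi\|c\|).
\]
Integration gives the second bound in \eqref{eq:seg1}. Summing the last display against $c_\nu$ gives $v^TH_\mu(\tilde\theta)v=O(\chi\|c\|^2)$, which yields the expansion of $f_\mu$. The expansion of $\hT_{\mu\nu}$ follows from \eqref{eq:seg1}.
\end{proof}

Define
\[
u_t=\hT_t^{-1}r_t,\qquad p_t=\theta_t-J_t^Tu_t,\qquad \Lambda_t=\hT(p_t),\qquad \Sigma_t=\eta\sum_{j<t}\|r_j\|^2 .
\]
Assume $\epsilon\ge-1$, so that $\eta\le3K$. Given $R\ge K$, set $\rho=10K^3R$. Call a time $t$ \emph{controlled} if $\theta_t\in B_\rho$, $\|r_t\|\le R$ and $\|p_t-p_0\|\le R$. Time $0$ is controlled.

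At a controlled time, $\|\theta_t-p_t\|\le K^{1/2}R$, so $\theta_t,p_t\in B_{3KR}$. The next step has length at most $3K^{3/2}R$. Thus $\theta_{t+1}\in B_{6K^2R}$, $\|r_{t+1}\|\le4K^2R$ and $p_{t+1}\in B_\rho$. All segments used below therefore lie in $B_\rho$.

\begin{lemma}\label{lem:step}
At a controlled time $t$, for all indices,
\begin{gather}
r_{t+1}=(I-\eta\Lambda_t)r_t+O(\chi\eta\|r_t\|^2),\qquad \hT_{\mu\nu}(\theta_t)=\hT_{\mu\nu}(p_t)+O(\chi\|r_t\|),\label{eq:r}\\
\|p_{t+1}-p_t\|=O(\omega\eta\|r_t\|^2),\qquad \hT_{\mu\nu}(p_{t+1})-\hT_{\mu\nu}(p_t)=O(\omega^2\eta\|r_t\|^2),\label{eq:p}\\
f_\mu(p_{t+1})-f_\mu(p_t)=O(\chi\eta\|r_t\|^2).\label{eq:fp}
\end{gather}
\end{lemma}

\begin{proof}
Applying \eqref{eq:seg2} at $\theta_t$ with $c=-\eta r_t$ and with $c=-u_t$ gives \eqref{eq:r}. The first choice also gives $\hT_{t+1}^{-1}=\hT_t^{-1}+O(\chi\eta\|r_t\|)$. Hence
\begin{equation}\label{eq:u}
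u_{t+1}=u_t-\eta r_t+O(\chi\eta\|r_t\|^2)=O(\|r_t\|).
\end{equation}
We have the exact identity
\begin{equation}\label{eq:id}
p_{t+1}-p_t=J_t^T(u_t-\eta r_t-u_{t+1})-(J_{t+1}-J_t)^Tu_{t+1}.
\end{equation}
By \eqref{eq:u} and \eqref{eq:seg1}, this vector has norm $O(\omega\eta\|r_t\|^2)$, and its inner product with $\nabla f_\mu(\theta_t)$ is $O(\chi\eta\|r_t\|^2)$. Since $\nabla\hT_{\mu\nu}=O(\omega)$, we obtain \eqref{eq:p}. On the segment $[p_t,p_{t+1}]$ we have $\nabla f_\mu=\nabla f_\mu(\theta_t)+O(\omega)$, by \eqref{eq:seg1} and (H2). This proves \eqref{eq:fp}.
\end{proof}

Suppose the times $0,\dots,t$ are controlled. Summation gives
\begin{equation}\label{eq:sum}
\|p_{t+1}-p_0\|=O(\omega\Sigma_{t+1}),\qquad \|\Lambda_t-\hT_0\|+\|\hT_t-\hT_0\|=O(\chi+\omega^2\Sigma_t),
\end{equation}
and the kernel bound also holds for entries with test indices. By \eqref{eq:seg2}, $f_\mu(\theta_t)=f_\mu(p_t)+\hT_t(\mu,\X)\hT_t^{-1}r_t+O(\chi)$. Combining this with \eqref{eq:fp} and \eqref{eq:sum} gives
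\begin{equation}\label{eq:test}
f_\mu(\theta_t)-f_\mu(\theta_0)=\hT_0(\mu,\X)\hT_0^{-1}(r_t-r_0)+O\big(\chi(1+\Sigma_t)\big).
\end{equation}
If all times are controlled and $\Sigma_\infty<\infty$, then $r_t\to0$, and $p_t$ converges by \eqref{eq:p}. Hence $\theta_t$ converges to a global minimizer.

\subsection{Learning rates below the window}\label{sec:sub}

\begin{proposition}\label{prop:sub}
Take $R=K$. There is $M_0\ge1$ such that, for $\epsilon\ge M_0\omega$, all times are controlled and
\[
\|r_t\|\le K\Big(1-\frac{\eta\epsilon}{4K}\Big)^t,\qquad \Sigma_\infty=O(1/\epsilon),\qquad
\Delta_\Theta=O\Big(\chi+\frac{\omega^2}\epsilon\Big),\qquad \Delta_f=O\Big(\frac\chi\epsilon+\frac{\omega^2}{\epsilon^2}\Big).
\]
\end{proposition}

\begin{proof}
Put $g=\eta\epsilon/(4K)$. The spectrum of $U$ lies in $[\epsilon-1,1-\eta/K]$. Since $\epsilon<2$ and $\eta\le2K$, we get $\|U\|_\op\le1-2g$.

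Suppose that each $j\le t$ is controlled and satisfies $\|r_j\|\le K(1-g)^j$. Then $\Sigma_{t+1}\le4K^3/\epsilon$. By \eqref{eq:sum} and \eqref{eq:r},
\begin{equation}\label{eq:pert}
\|p_{t+1}-p_0\|\le C/M_0,\qquad \|r_{t+1}-Ur_t\|\le C\eta(\chi+\omega^2/\epsilon)\|r_t\|.
\end{equation}
Now $\chi+\omega^2/\epsilon\le2\epsilon/M_0$. For large $M_0$ the right-hand sides are therefore at most $K$ and $g\|r_t\|$, which closes the induction.

The bound on $\Delta_\Theta$ is \eqref{eq:sum}. Since $\|U\|_\op\le1$ and $\eta\sum_j\|r_j\|=O(1/\epsilon)$, summing the errors in \eqref{eq:pert} gives $\|r_t-r_t^\lin\|=O(\chi/\epsilon+\omega^2/\epsilon^2)$. For the test outputs, subtract \eqref{eq:lin} from \eqref{eq:test}.
\end{proof}

\subsection{A Lyapunov function inside the window}\label{sec:lyap}

Suppose $-M\omega\le\epsilon\le1$ and $n$ is large. Put
\[
s=|\epsilon|+\omega,\qquad \alpha_t=Pr_t,\qquad \beta_t=(I-P)r_t,\qquad e_t=\|\beta_t\|\|r_t\|+(s+\omega^{1/2})\|r_t\|^2 .
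\]
We have $\eta\ge1/K$ and $\eta=2/\hl+O(s)$. By (H1) and (H5),
\begin{equation}\label{eq:U}
\|U\|_\op\le1+\max(0,-\epsilon),\qquad UP=-P+O(s),\qquad \|U(I-P)\|_\op\le\gamma:=1-\tfrac1{2K^2}.
\end{equation}

\begin{lemma}\label{lem:normal}
We have $\|\Gamma\|_\op=O(1)$. At a controlled time,
\begin{align}
p_{t+1}-p_t&=-\omega\hl^{-2}\,\Gamma^*(\alpha_t\alpha_t^T)+O(\omega e_t),\label{eq:np}\\
\Lambda_{t+1}-\Lambda_t&=-\omega^2\hl^{-2}\,\Gamma\Gamma^*(\alpha_t\alpha_t^T)+O(\omega^2e_t),\label{eq:nL}\\
\Lambda_t&=\hT_0+\omega\Gamma(p_t-p_0)+O(\omega^{3/2}).\label{eq:nq}
\end{align}
\end{lemma}

\begin{proof}
The bound on $\Gamma$ follows from (H2). By \eqref{eq:id}, \eqref{eq:u} and the last claim of Lemma~\ref{lem:seg},
\[
p_{t+1}-p_t=\eta\sum_{\mu,\nu}(u_{t+1})_\mu(r_t)_\nu G_{\mu\nu}(\theta_0)+O(\omega^{3/2}\|r_t\|^2).
\]
Since $\hT_t=\hT_0+O(\omega)$, equation \eqref{eq:u} gives
\[
u_{t+1}=(\hT_0^{-1}-\eta I)r_t+O(\omega\|r_t\|)=-\alpha_t/\hl+O(s\|r_t\|+\|\beta_t\|).
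\]
Also $2\sum_{\mu,\nu}\alpha_\mu\alpha_\nu G_{\mu\nu}(\theta_0)=\omega\Gamma^*(\alpha\alpha^T)$ for every $\alpha$. This proves \eqref{eq:np}. By (H4), $D\hT=\omega\Gamma+O(\omega^{3/2})$ on $B_\rho$. Integrating along $[p_t,p_{t+1}]$ gives \eqref{eq:nL}. Integrating along $[p_0,p_t]$, and using $\Lambda_0=\hT_0+O(\omega^2)$, gives \eqref{eq:nq}.
\end{proof}

\begin{proposition}\label{prop:win}
There is $R$, depending only on $K$ and $M$, such that for large $n$ and $|\epsilon|\le M\omega$ all times are controlled and $\Sigma_\infty=O(1/\omega)$.
\end{proposition}

\begin{proof}
Put $b=K^2(M+1)$, $q_t=p_t-p_0$, and
\[
E_t=\|r_t\|^2+2\hl\,\|q_t+bv_*\|^2 .
\]
Then $E_0\le\bar E:=K^2+2K^3b^2$. Choose $R=bK+(K\bar E)^{1/2}$. The inequality $E_t\le\bar E$ then implies $\|r_t\|\le R$ and $\|q_t\|\le R$.

Let $t$ be controlled. By \eqref{eq:r} and \eqref{eq:nq},
\[
r_{t+1}=Ur_t-2\omega\hl^{-1}(\Gamma q_t)r_t+O(\omega^{3/2}\|r_t\|).
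\]
By \eqref{eq:U}, $Ur_t=-\alpha_t+O(\omega\|r_t\|+\|\beta_t\|)$ and $\|Ur_t\|^2\le(1+3M\omega)\|\alpha_t\|^2+\gamma^2\|\beta_t\|^2$. Therefore
\[
\|r_{t+1}\|^2-\|r_t\|^2\le3M\omega\|\alpha_t\|^2-(1-\gamma^2)\|\beta_t\|^2+4\omega\hl^{-1}\alpha_t^T(\Gamma q_t)\alpha_t+O(\omega e_t).
\]
By \eqref{eq:np} and \eqref{eq:p},
\[
2\hl\big(\|q_{t+1}+bv_*\|^2-\|q_t+bv_*\|^2\big)=-4\omega\hl^{-1}\alpha_t^T(\Gamma q_t+b\,\Gamma v_*)\alpha_t+O(\omega e_t).
\]
When the two displays are added, the terms containing $\Gamma q_t$ cancel. By (H5), the term containing $v_*$ is at most $-4(M+1)\omega\|\alpha_t\|^2$. Hence
\[
E_{t+1}-E_t\le-4\omega\|\alpha_t\|^2-(1-\gamma^2)\|\beta_t\|^2+C\omega\|\beta_t\|\|r_t\|+C\omega^{3/2}\|r_t\|^2 .
\]
Finally, $C\omega\|\beta_t\|\|r_t\|\le\frac12(1-\gamma^2)\|\beta_t\|^2+O(\omega^2\|r_t\|^2)$. So for large $n$,
\[
E_{t+1}\le E_t-\omega\|r_t\|^2 .
\]
By induction all times are controlled, and $\sum_t\|r_t\|^2\le\bar E/\omega$.
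\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}

Choose $K$ by Lemma~\ref{lem:good}, then $M_0$ by Proposition~\ref{prop:sub}. Enlarge $M$ so that $M\ge M_0$. Take $R$ from Proposition~\ref{prop:win}, and apply Lemma~\ref{lem:good} with $\rho=10K^3R$. The two propositions cover every $\epsilon\ge-M\omega$. They give $\Delta_\theta\le\rho$ and $\Sigma_\infty=O(1/(|\epsilon|+\omega))$. Part (a) now follows from \eqref{eq:sum}, \eqref{eq:test} and the remark after \eqref{eq:test}.

For $\epsilon\ge M_0\omega$, part (b) is Proposition~\ref{prop:sub} with $\chi=\omega^2$; this range does not use (H5). For $0\le\epsilon\le M_0\omega$, both $r_t$ and $r_t^\lin$ are bounded. Then $\Delta_f=O(1)$ by \eqref{eq:lin} and \eqref{eq:test}, which is (b) in this range.\qed

\section{The discrepancy between the network and its linearization near the threshold}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:main}(c)}

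Let $-M\omega\le\epsilon\le1$, so that all times are controlled, and let $1\le t\le1/s$. By \eqref{eq:U}, $U^j=O(1)$ and $U^jP=(-1)^jP+O(sj)$ for $j\le t$. Iterating \eqref{eq:r} gives
\begin{equation}\label{eq:duh}
r_t-r_t^\lin=-\eta\sum_{j<t}U^{t-1-j}(\Lambda_j-\hT_0)r_j+O(\omega^2t).
\end{equation}
By \eqref{eq:sum}, $\Lambda_j-\hT_0=O(\omega^2(1+j))$. So the right-hand side is $O(\omega^2t^2)=O(st)$. It follows that, for $j\le1/s$,
\[
\alpha_j=(-1)^j\alpha_0+O(sj),\qquad \beta_j=O(sj+\gamma^j).
\]
Insert these into \eqref{eq:nL} and sum. With $N=\hl^{-2}\Gamma\Gamma^*(\alpha_0\alpha_0^T)$, we get
\[
\Lambda_j-\hT_0=-\omega^2\big[jN+O(1+sj^2+\omega^{1/2}j)\big].
\]
Substitute this into \eqref{eq:duh}, using $\sum_j(1+j)\gamma^j=O(1)$, and into the second part of \eqref{eq:r}. The results are
\begin{align*}
(-1)^{t-1}\alpha_0^T(r_t-r_t^\lin)&=\tfrac12\eta\omega^2t^2\big[\alpha_0^TN\alpha_0+O(t^{-1}+st+\omega^{1/2})\big],\\
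\alpha_0^T(\hT_0-\hT_t)\alpha_0&=\omega^2t\,\big[\alpha_0^TN\alpha_0+O(t^{-1}+st+\omega^{1/2})\big].
\end{align*}
The leading coefficient is bounded below. Indeed, by Cauchy--Schwarz and (H5),
\begin{equation}\label{eq:pos}
\alpha_0^TN\alpha_0=\hl^{-2}\|\Gamma^*(\alpha_0\alpha_0^T)\|^2\ge\frac{(\alpha_0^T(\Gamma v_*)\alpha_0)^2}{\hl^2\|v_*\|^2}\ge K^{-10}.
\end{equation}
Fix a small constant $\tau>0$. If $s\le\tau^2$, take $t=\lceil\tau/s\rceil$, so that $t^{-1}+st\le3\tau$. For $\tau$ small and $n$ large, both brackets exceed $K^{-10}/2$. Thus $\Delta_f\ge c\,\omega^2/s^2$ and $\Delta_\Theta\ge c\,\omega^2/s$ for a constant $c>0$, which is (c).\qed

\subsection{Proof of Theorem~\ref{thm:window}}

Work on the event used above, whose probability can be made arbitrarily close to one. By Proposition~\ref{prop:win} and \eqref{eq:sum}, $\Lambda_t=\hT_0+O(\omega)$ for all $t$. Then \eqref{eq:r} gives $\beta_{t+1}=U\beta_t+O(\omega)$. By \eqref{eq:U}, for all $t$,
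\[
\beta_t=(I-P)r_t^\lin+O(\omega)=O(\gamma^t+\omega).
\]
Put $A_t=(-1)^t\alpha_t$ and $\Xi_t=\omega^{-1}P(\eta\Lambda_t-2I)P$. Both sequences are bounded. Replacing $\Lambda_t$ by $\hT_t$ changes $\Xi_t$ by $O(\omega)$. Since $P\Lambda_t(I-P)=O(\omega)$, equations \eqref{eq:r} and \eqref{eq:nL} give
\begin{align*}
A_{t+1}&=A_t+\omega\,\Xi_tA_t+O(\omega\gamma^t+\omega^{3/2}),\\
\Xi_{t+1}&=\Xi_t-2\omega\hl^{-3}P\,\Gamma\Gamma^*(A_tA_t^T)P+O(\omega\gamma^t+\omega^{3/2}).
\end{align*}
This is Euler's scheme for \eqref{eq:ode} with step $\omega$. Its perturbations sum to $O((1+T)\omega^{1/2})$ over $T/\omega$ steps.

The solution of \eqref{eq:ode} is also bounded. To see this, write $\Xi=\Xi(0)+2\hl^{-1}P(\Gamma Q)P$, where $\dot Q=-\hl^{-2}\Gamma^*(AA^T)$ and $Q(0)=0$. Since $\Xi(0)\preceq MP$,
\[
\frac d{d\tau}\big(\|A\|^2+2\hl\|Q+bv_*\|^2\big)=2A^T\Xi(0)A-4b\hl^{-1}A^T(\Gamma v_*)A\le0 .
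\]
The vector field is polynomial with bounded coefficients. The discrete Gr\"onwall inequality therefore bounds the error up to time $T$ by $C(T)\omega^{1/2}$. This proves the first claim.

Now let $d=1$, and identify $\Xi$ with a scalar $\xi$. Then $\dot A=\xi A$, $\dot\xi=-\kappa\|A\|^2$ and $\xi(0)=-\epsilon/\omega$. The quantity $\xi^2+\kappa\|A\|^2=\Omega^2$ is conserved, and substitution verifies the formula for $A$ in \eqref{eq:sech}. By \eqref{eq:pos} and (H5), both $\kappa$ and $\Omega-|\xi(0)|$ lie between positive constants. Hence $(A,\xi)\to(0,-\Omega)$ as $\tau\to\infty$, uniformly in $n$ and $\eta$.

Given a small $\varsigma>0$, choose $T$ so that $\|A\|+|\xi+\Omega|\le\varsigma$ on $[T,\infty)$. Put $t_1=\lceil T/\omega\rceil$. For large $n$, the first claim gives $\|r_{t_1}\|\le2\varsigma$ and $|\Xi_{t_1}+\Omega|\le2\varsigma$. By the spectral gap in (H5),
\begin{equation}\label{eq:eig}
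\eta\lmax(\Lambda_t)=2+\omega\,\Xi_t+O(\omega^2)\quad\text{for all }t.
\end{equation}
So $\|I-\eta\Lambda_{t_1}\|_\op\le1-\omega\Omega/2$. We claim that, for $t\ge t_1$,
\[
\|r_t\|\le2\varsigma(1-\omega\Omega/4)^{t-t_1},\qquad \|\Lambda_t-\Lambda_{t_1}\|\le C\omega\varsigma^2 .
\]
The first bound up to time $t$ implies the second, by \eqref{eq:p}. For small $\varsigma$ and large $n$, the second implies the first at time $t+1$, by \eqref{eq:r}. So the claim holds by induction, and the approximation errors after $t_1$ are $O(\varsigma)$. Since $\varsigma$ is arbitrary, the approximation is uniform in time. Letting $t\to\infty$ in \eqref{eq:eig} gives the second formula in \eqref{eq:sech}.\qed

\subsection{Learning rates beyond the window}

\begin{proposition}\label{prop:super}
Assume (H1)--(H5) on $B_\rho$. There is $M_1=M_1(K,\rho)$ such that, for large $n$ and every $\epsilon\le-M_1\omega$, we have $\Delta_\theta>\rho$ and $\Delta_f+\Delta_\theta=\infty$.
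\end{proposition}

\begin{proof}
Put $\ell=\eta\hl-1=1+|\epsilon|$. By (H5), $U$ stretches every vector of $\ran P$ by a factor at least $\ell-K\eta\omega$, and $\|U(I-P)\|_\op\le\ell-\eta/K$. Since $\eta\le K(2+|\epsilon|)$, for any given $C$ we have $\ell-C\eta\omega>1$ once $M_1$ and $n$ are large.

As $Pr_0\ne0$, the sequence $r_t^\lin$ is unbounded. If $\Delta_\theta<\infty$, then $r_t$ is bounded by continuity, and so $\Delta_f=\infty$.

Now suppose $\Delta_\theta\le\rho$. Lemma~\ref{lem:seg} needs no bound on $\eta$, and with $\hT_t=\hT_0+O(\omega)$ it gives $r_{t+1}=Ur_t+O(\eta\omega\|r_t\|)$. The inequality $\|\beta_t\|\le K^2\|\alpha_t\|$ holds at $t=0$. Whenever it holds,
\[
\|\alpha_{t+1}\|\ge(\ell-C\eta\omega)\|\alpha_t\|,\qquad \|\beta_{t+1}\|\le K^2(\ell-\eta/K+C\eta\omega)\|\alpha_t\|.
\]
For large $n$ it therefore persists, and $\|\alpha_t\|\to\infty$. This contradicts the boundedness of $r$ on $B_\rho$.
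\end{proof}

\section{Proof of Lemma~\ref{lem:good}}\label{sec:prob}

We use three known facts.
\begin{itemize}[leftmargin=*]
\item \textbf{Master Theorem} (\cite[Theorem E.15]{tp3}; see also \cite{golikov}). Suppose the parameters have independent standard Gaussian entries and every $\psi$ in \eqref{eq:rules} is pseudo-Lipschitz. Then every scalar of the program converges almost surely to a finite deterministic limit. A parameter that starts at zero is covered by taking $\psi=0$.
\item An $n\times n$ standard Gaussian matrix has operator norm at most $2.5\sqrt n$ with probability tending to one \cite[Corollary 5.35]{vershynin}.
\item \textbf{Gaussian concentration} \cite{ledoux}. If a closed set has standard Gaussian measure at least $1/2$, its closed $\rho'$-neighborhood has measure at least $1-e^{-\rho'^2/2}$.
\end{itemize}
A \emph{field} of order $j$ is a map $V$ from parameter space to itself of the following form. Each vector block is a program vector of order $j$. Each matrix block is a sum of a fixed number of terms $n^{-1/2}zz'^T$, with $z,z'$ program vectors of order $j$.

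\begin{lemma}\label{lem:calc}
Let $V$ and $V'$ be fields of order $j$.
\begin{enumerate}[label=(\roman*)]
\item $\langle V,V'\rangle/n$ is a scalar of order $j$.
\item If $S$ is a scalar of order $j+1$, then $n\nabla S$ is a field of order $j$.
\item If $z$ is a vector, scalar or field of order $j+1$, then $Dz[V]$ is an object of the same kind, of order $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The inner product is a sum of terms $\langle z,z'\rangle/n$ and of products of two such terms.

(ii) This is backpropagation. Attach $\bar z=n\,\partial S/\partial z$ to each vector and $\bar c=\partial S/\partial c$ to each scalar, and traverse the program backwards from $\bar S=1$. The instruction $c=n^{-1}\sum_iz_i$ adds $\bar c\one$ to $\bar z$. The instruction $z'=\psi(\dots)$ adds $\bar z'\odot\partial_z\psi$ to $\bar z$ for each vector argument, and $n^{-1}\langle\bar z',\partial_c\psi\rangle$ to $\bar c$ for each scalar argument. The instruction $z'=n^{-1/2}Wz$ adds $n^{-1/2}W^T\bar z'$ to $\bar z$, and $n^{-1/2}\bar z'z^T$ to $n\nabla_WS$. The transposed instruction is symmetric. All of these operations have order $j$.

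(iii) Differentiate the instructions in their original order. A block $n^{-1/2}z'z''^T$ of $V$ contributes $z'\langle z'',z\rangle/n$ to the derivative of $n^{-1/2}Wz$, and this is a program vector. All other terms come from the chain and product rules.
\end{proof}

Call a random quantity \emph{tame} if, for every $\iota>0$, it is at most $n^\iota$ with probability tending to one. Polynomials in tame quantities are tame.

\begin{lemma}\label{lem:lip}
Fix $\rho$ and take Lipschitz constants on $B_\rho$. For vectors $z$, fields $V$ and scalars $c$ of order $0$, the quantities $\Lip(z)$, $\Lip(V)$ and $\sqrt n\Lip(c)$ are tame. In particular, $c$ converges in probability, uniformly on $B_\rho$, to a deterministic limit that does not depend on $\rho$.
\end{lemma}

\begin{proof}
Applying the Master Theorem to $n^{-1}\sum_iz_i^{2p}$ for every $p$ shows that $\|z(\theta_0)\|_\infty$ is tame. So once $\Lip(z)$ is tame, so is $\sup_{B_\rho}\|z\|_\infty$. Likewise, once $\sqrt n\Lip(c)$ is tame, so is $\sup_{B_\rho}|c|$.

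We induct along the program. With probability tending to one, $\|W\|_\op\le3\sqrt n$ on $B_\rho$, and then
\[
\Lip(n^{-1/2}Wz)\le3\Lip(z)+\sup_{B_\rho}\|z\|_\infty .
\]
The same holds for $W^T$. For a coordinatewise instruction, the Lipschitz constant of $\psi$ on a box containing all its arguments is tame. The output has Lipschitz constant at most that constant times $\sum_i\Lip(z^i)+\sqrt n\sum_i\Lip(c^i)$. For an average, $\sqrt n\Lip(c)\le\Lip(z)$. Finally,
\[
\Lip(n^{-1/2}zz'^T)\le\Lip(z)\sup_{B_\rho}\|z'\|_\infty+\Lip(z')\sup_{B_\rho}\|z\|_\infty .\qedhere
\]
\end{proof}

\noindent\textbf{Conditions (H1), (H2) and (H4).}
The function $f_\mu/\sqrt n$ is a scalar of order $3$. By Lemma~\ref{lem:calc}, $V_\mu=\sqrt n\,\nabla f_\mu$ is a field of order $2$, and $nG_{\mu\nu}=DV_\mu[V_\nu]$ is a field of order $1$. Hence $\hT_{\mu\nu}$, $\hat\K_{\mu\nu}$ and $n\|G_{\mu\nu}\|^2$ are scalars. By Lemma~\ref{lem:lip} they converge uniformly on $B_\rho$. This gives the bounds on $\hT$, $\nabla f_\mu$ and $G_{\mu\nu}$, with $K$ independent of $\rho$.

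The same lemma shows that $\sqrt n\Lip(\nabla f_\mu)$ and $n\Lip(G_{\mu\nu})$ are tame. This gives the Hessian bound and (H4). Conditionally on the hidden parameters, $f(\X,\theta_0)$ has law $\mathcal N(0,\hat\K_0)$. So $r_0$ converges in law to $\mathcal N(-\Y,\K)$, and in particular it is $O_P(1)$.

\medskip\noindent\textbf{Condition (H3).}
The function $S=\sqrt n\langle\nabla f_\zeta,G_{\mu\nu}\rangle=\langle V_\zeta,nG_{\mu\nu}\rangle/n$ is a scalar of order $1$. So $n\|\nabla S\|^2$ is a scalar of order $0$. Hence there is $K_0$ such that, on any ball of fixed radius about $\theta_0$, $\|\nabla S\|\le K_0\omega$ with probability tending to one.

Negating all readout vectors is an isometry that preserves the law of $\theta_0$ and negates $f$. Since $S$ is cubic in $f$, it negates $S$ too. Therefore $\{S\ge0\}$ and $\{S\le0\}$ each have probability at least $1/2$. By Gaussian concentration in the random coordinates, both sets meet $B_{\rho'}$ with probability at least $1-2e^{-\rho'^2/2}$. In that case $S$ has a zero in $B_{\rho'}$, and
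\[
|S(\theta)|\le K_0\omega(\rho'+\|\theta-\theta_0\|)\qquad\text{on }B_\rho .
\]
Choosing $\rho'$ in terms of $\delta_0$ and the number of indices proves (H3).

\medskip\noindent\textbf{Condition (H5).}
The spectral statements follow from $\hT_0\to\Theta$ and Assumption 3. The projection $P$ converges to the projection onto the top eigenspace of $\Theta$. By Assumption 2, $Pr_0$ converges in law to a nondegenerate Gaussian on that space, so $1/\|Pr_0\|=O_P(1)$.

Let $v_*$ have readout blocks $\omega a_i$ and all other blocks zero. Then $\|v_*\|=O_P(1)$. Multiplying the readout by $\sigma$ turns $\hT$ into $\hat\K+\sigma^2(\hT-\hat\K)$. Differentiating at $\sigma=1$ gives
\[
\Gamma v_*=2(\hT_0-\hat\K_0)\to2(\Theta-\K).
\]
Assumption 2 now gives the last part of (H5). A union bound and a large enough $K$ complete the proof.\qed

\section{Fully-connected networks}\label{sec:fcproof}

For $\mu=(x,j)$, let $a_j$ be the $j$th row of $W^{L+1}$, and put
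\[
g^L_\mu=\sigma_wa_j,\qquad \delta^l_\mu=\phi'(h^l(x))\odot g^l_\mu,\qquad g^{l-1}_\mu=\sigma_wn^{-1/2}(W^l)^T\delta^l_\mu .
\]
Let $\hat\K^1_{xx'}=\sigma_w^2\langle x,x'\rangle/n_0+\sigma_b^2$ and $\hat\K^{l+1}_{xx'}=\sigma_w^2\langle\phi(h^l(x)),\phi(h^l(x'))\rangle/n+\sigma_b^2$. For $\nu=(x',j')$,
\begin{equation}\label{eq:ntk}
\hT_{\mu\nu}=\sum_{l=1}^{L+1}\hat\K^l_{xx'}Q^l_{\mu\nu},\qquad Q^l_{\mu\nu}=\frac{\langle\delta^l_\mu,\delta^l_\nu\rangle}n\ \ (l\le L),\qquad Q^{L+1}_{\mu\nu}=1_{j=j'} .
\end{equation}
On the training inputs, the limits of $\hat\K^l$ satisfy $\K^1=\hat\K^1$ and
\[
\K^{l+1}=\sigma_w^2\,\E\,\phi(Z^l)\phi(Z^l)^T+\sigma_b^2\one\one^T,\qquad Z^l\sim\mathcal N(0,\K^l).
\]
We have $\K=\K^{L+1}\otimes I_k$. Put $\dot\K^l=\E\,\phi'(Z^l)\phi'(Z^l)^T$.

\subsection{Proof of Proposition~\ref{prop:fc}}

\noindent\textbf{Assumption 1.}
Let $\V_l=\ran\K^l$, which is the support of $Z^l$. Since $\phi$ is continuous, $\V_{l+1}$ is spanned by $\sigma_b\one$ and the vectors $\phi(z)$ with $z\in\V_l$. By induction on $l$, the vector $(h^l_i(x))_{x\in\X}$ lies in $\V_l$ for every neuron $i$ and every $\theta$. Thus $f(\X,\theta)\in\ran\K$ for all $\theta$. Differentiating in $\theta$ gives $\ran\hT\subset\ran\K$, and so $\ran\Theta\subset\ran\K$. The reverse inclusion holds because $\Theta\succeq\K$. Hence $\V=\ran\K$, and $\K$ is positive definite on $\V$.

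\medskip\noindent\textbf{Convergence of the empirical kernel, and Assumption 3.}
Suppose $\psi$ is $C^2$ with polynomially bounded second derivatives. Let $Z_\tau$ be centered Gaussian with covariance $(1-\tau)S+\tau S'$. Gaussian integration by parts gives
\[
\frac d{d\tau}\E\psi(Z_\tau)=\frac12\sum_{i,j}(S'-S)_{ij}\,\E\,\partial_{ij}\psi(Z_\tau).
\]
So $\E\psi$ is a locally Lipschitz function of the covariance, including at singular covariances. This applies to $\psi=\phi\otimes\phi$ and $\psi=\phi'\otimes\phi'$. Given the earlier layers, the vectors $(h_i^l(x))_{x\in\X}$ are i.i.d.\ $\mathcal N(0,\hat\K^l)$. Chebyshev's inequality and induction give
\[
\hat\K^l=\K^l+O_P(\omega),\qquad \frac1n\sum_i\phi'(h_i^l(x))\phi'(h_i^l(x'))=\dot\K^l_{xx'}+O_P(\omega).
\]

For the backward pass we use the conditioning argument of Arora et al.\ \cite{arora}. Fix $l<L$. Let $\Pi$ be the projection onto the span of the vectors $\phi(h^l(x))$, $x\in\X$. Its rank is at most $|\X|$. With $W'$ an independent copy of $W^{l+1}$, put
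\[
\tilde W=W^{l+1}(I-\Pi)+W'\Pi,\qquad \tilde g_\mu=\sigma_wn^{-1/2}\tilde W^T\delta_\mu^{l+1}.
\]
Condition on $W^{l+1}\Pi$ and on all parameters other than $W^{l+1}$. This fixes $h^l$ and $\delta^{l+1}$ on the training set, while $\tilde W$ remains standard Gaussian. So the pairs $(\tilde g_{\mu i},\tilde g_{\nu i})$ are conditionally i.i.d.\ centered Gaussians with $\E\,\tilde g_{\mu i}\tilde g_{\nu i}=\sigma_w^2Q^{l+1}_{\mu\nu}$. In particular $\|\Pi\tilde g_\mu\|=O_P(1)$.

Next, $g^l_\mu=Fa_j$ for a matrix $F$ with $\|F\|_\op=O_P(1)$, because $\phi'$ is bounded. The pair $(F,\Pi)$ is independent of $a_j$. Hence $\E_{a_j}\|\Pi g^l_\mu\|^2=\|\Pi F\|_F^2=O_P(1)$. It follows that $g^l_\mu-\tilde g_\mu=\Pi(g^l_\mu-\tilde g_\mu)$ has norm $O_P(1)$. Replacing $g^l$ by $\tilde g$ therefore changes $Q^l$ by $O_P(\omega)$. The conditional Chebyshev inequality now gives
\[
Q^l_{\mu\nu}=\sigma_w^2\dot\K^l_{xx'}Q^{l+1}_{\mu\nu}+O_P(\omega).
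\]
For $l=L$ the same formula holds directly, because the readout is independent of $h^L$. With \eqref{eq:ntk} we obtain $\hT_0=\Theta+O_P(\omega)$. Assumption 3 follows from Weyl's inequality.

\medskip\noindent\textbf{Assumption 2.}
We have already treated $\K$. Every term of \eqref{eq:ntk} is positive semidefinite, so $\Theta-\K\succeq\sigma_w^2(\K^L\odot\dot\K^L)\otimes I_k$. Let $u\in\V_{L+1}$ and $\psi(z)=u^T\phi(z)$. Then
\[
u^T(\K^L\odot\dot\K^L)u=\E\,\|(\K^L)^{1/2}\nabla\psi(Z^L)\|^2 .
\]
Suppose this vanishes. Then $\psi$ is constant on $\V_L$, with value $\phi(0)u^T\one$. If $\sigma_b>0$, then $\one\in\V_L$, so $\phi(\tau)u^T\one$ is constant in $\tau$, which forces $u^T\one=0$. If $\sigma_b=0$, then $\phi(0)=0$. In both cases $\psi=0$ on $\V_L$ and $\sigma_bu^T\one=0$. So $u\perp\V_{L+1}$, and $u=0$. Hence $\Theta-\K$ is positive definite on all of $\V$.\qed

\subsection{Proof of Corollary~\ref{cor:iff}}

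By Proposition~\ref{prop:fc}, $\epsilon=\epsilon_n+(2-\epsilon_n)O_P(\omega)$. The ``if'' statements follow from Theorem~\ref{thm:main}(a) and (b). The formula for $f_\mu(\theta_\infty)$ is the limit $t\to\infty$ of \eqref{eq:slave}.

For the converses, pass to subsequences. If $\sqrt n\,\epsilon_n$ is bounded, then $\sqrt n\,\epsilon=O_P(1)$, and Theorem~\ref{thm:main}(c) shows that $\Delta_f$ does not tend to zero in probability. If $\sqrt n\,\epsilon_n\to-\infty$, then $\sqrt n\,\epsilon\to-\infty$ in probability. By Lemma~\ref{lem:good} and Proposition~\ref{prop:super}, $\Delta_\theta\to\infty$ in probability, and $\Delta_f+\Delta_\theta=\infty$ with probability tending to one. This proves (i) and (iii).

For (ii), it remains to consider $\sqrt n\,\epsilon_n\to\infty$ with $n^{1/4}\epsilon_n\to0$. There Theorem~\ref{thm:main}(c) gives $\sqrt n\,\Delta_f\to\infty$ in probability.\qed

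\subsection{Proof of Theorem~\ref{thm:rough}}

The network now has order $1$, so $V_\mu=\sqrt n\,\nabla f_\mu$ is a field of order $0$. Assumption 1 holds by Proposition~\ref{prop:fc}. As in \S\ref{sec:prob}, we obtain (H1) and $\Lip(\nabla f_\mu)\le\omega^{3/4}$ on $B_{\rho+1}$. We next bound $G_{\mu\nu}$.

By Rademacher's theorem, all the functions $\phi'(h_i^l(x))$ are differentiable at almost every $\theta$. At such a point, let a dot denote the derivative along $V_\nu$. Then
\[
\|\dot\delta^l_\mu\|\le\Lip(\phi')\,\|\dot h^l\odot g_\mu^l\|+\|\phi'\|_\infty\|\dot g_\mu^l\|,\qquad
\|\dot g_\mu^{l-1}\|\le3\sigma_w\|\dot\delta_\mu^l\|+\sigma_w\omega\|V_\nu\|\|\delta^l_\mu\|,
\]
and $\|\dot g^L_\mu\|\le\sigma_w\|V_\nu\|$. By Lemma~\ref{lem:calc}, the vectors $\phi(h^l)$, $\delta^l_\mu$, $\dot h^l$ and $\dot h^l\odot g^l_\mu$ have order $0$. By Lemma~\ref{lem:lip}, with probability tending to one their norms are $O(\sqrt n)$ on $B_{\rho+1}$, with constants independent of $\rho$. Downward induction gives $\|\dot\delta^l_\mu\|=O(\sqrt n)$.

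The blocks of $V_\mu$ are constant multiples of $\delta^l_\mu$, $n^{-1/2}\delta_\mu^l\phi(h^{l-1})^T$, $\phi(h^L)$ and $\one$. Hence $n\|G_{\mu\nu}\|=\|\dot V_\mu\|=O(\sqrt n)$. So (H2) holds almost everywhere, with $K$ independent of $\rho$.

Now fix $n$ and $\theta_0$, and mollify $f$ in $\theta$ at scale $\varsigma$. As $\varsigma\to0$, the mollified function and its gradient converge uniformly on $B_\rho$. Its Hessian is a local average of $H_\mu$, and its $G_{\mu\nu}$ is a local average of the original $G_{\mu\nu}$ up to $O(\varsigma)$. After enlarging $K$, it therefore satisfies (H1) and (H2) for all small $\varsigma$. By Cauchy--Schwarz it also satisfies (H3) with $\chi=\omega$.

Its margin tends to $\epsilon$, so for $\epsilon>M_0\omega$ Proposition~\ref{prop:sub} applies with constants independent of $\varsigma$. For each fixed $t$, the iterates of the mollified network and of its linearization converge to the original ones. All bounds of Proposition~\ref{prop:sub} thus pass to the limit, and with $\chi=\omega$ they are the stated ones. The geometric decay of $r_t$ gives convergence to a global minimizer.\qed

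\end{document}
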